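# Fast-Forwarding the Richardson–Lucy Iteration for Image Deblurring

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Richardson–Lucy, or expectation maximization (EM), method regularizes by early stopping, so the reconstruction that one wants is its $k$th iterate. We show that this iterate can be reproduced at a cost sublinear in $k$. We assume a bounded kernel, a positive background and back-projected data bounded away from zero. Accuracy is meant in the backward sense: the output is the result of $k$ EM steps, each performed with relative error about $\varepsilon$ in every pixel. Costs are counted in exact arithmetic, up to factors polynomial in a contrast parameter and in logarithms of the problem parameters, including $1/\varepsilon$. A deterministic method needs $k^{5/9}$ matrix-vector products, with linear additional work per product. The exponent drops to $1/2$ for Lipschitz kernels and approaches $1/3$ for smooth ones. With more arithmetic, $k^{4/9}$ products suffice for all bounded kernels, and no deterministic method that sees such a kernel only through products has an exponent below $1/3$. For mildly ill-posed periodic deconvolution with data bounded above and below, the same costs give the exact $k$th iterate to relative error $\varepsilon$ in every pixel.

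AMS classification scheme numbers: 65K10, 65F22, 65Y20, 68U10

**Keywords** Image deblurring, Richardson–Lucy method, iterative regularization, matrix-vector complexity.

## 1. Introduction

A blurred image with Poisson noise is a vector $b\ge0$ in $\mathbb R^N$ with expected value $Ax+bg$. Here $x\ge 0$ is the unknown object and $bg>0$ is a constant background. The nonnegative matrix $A$, whose columns sum to one, discretizes a Fredholm operator of the first kind. The standard reconstruction is given by the EM iteration [2, 3, 4]

$$x^{(t+1)}=x^{(t)}\,A^T\frac{b}{Ax^{(t)}+bg},\tag{1}$$

where operations on vectors are componentwise. Its limit maximizes the likelihood but is dominated by noise. One therefore stops after a suitable number $k$ of steps, often several thousand.

Bonettini, Zanella and Zanni [1] introduced the scaled gradient projection (SGP) method to obtain reconstructions of the same quality sooner. In one of their tests, 103 SGP iterations match the error of 4047 EM iterations. The extrapolation of Biggs and Andrews [5] behaves similarly. The convergence theory of SGP [1, 6] concerns minimization, as do the rates known for EM [7] and for accelerated gradient methods [8]. In an ill-posed problem, however, two images with the same likelihood can be very different. The experiments in [1] thus raise another question: *can the $k$th EM iterate itself be obtained for much less than the price of $k$ iterations?*

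We answer this question under the following assumption. Let $S=\sum_i b_i$. We suppose that $x^{(0)}>0$, that $\sum_jx^{(0)}_j\le S$ and that, for some $\Lambda\ge2$,

$$SA_{ij}\le\Lambda\, bg,\qquad (A^Tb)_j\ge bg/\Lambda\qquad\text{for all }i,j.\tag{2}$$

The first condition holds uniformly in $N$ when the kernel is bounded and the mean count per pixel is $O(bg)$. The second says that the smoothed data do not fall far below the background. We assume nothing about conditioning, consistency or the noise level.

We say that $A$ has *smoothness* $q\ge0$ if

$$\text{for every integer }j\ge1,\ \ SA/bg\ \text{ is entrywise within }\Lambda j^{-q/2}\text{ of a matrix of rank at most }j.\tag{3}$$

For $q=0$ this follows from (2). For a two-dimensional kernel of class $C^q$, or a Lipschitz kernel when $q=1$, it follows from piecewise Taylor approximation after enlarging $\Lambda$.

An *$\varepsilon$-orbit*, $0<\varepsilon\le1/2$, is a sequence that starts at $x^{(0)}$ and follows (1), except that after each step every pixel may be multiplied by a factor in $[e^{-\varepsilon},e^{\varepsilon}]$. This is the usual model of EM run in finite precision. We put

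$$L=\log\frac{\Lambda kS}{\varepsilon\min_jx_j^{(0)}},$$

and $\tilde O(\cdot)$ hides a factor $(\Lambda L)^C$ with $C$ absolute. Costs are counted in exact real arithmetic. Under (2) we prove the following.

- The $k$th term of an $\varepsilon$-orbit can be computed with $\tilde O(k^{1/3+2/(3q+9)})$ products by $A$ and $A^T$. The remaining work is $\tilde O(N)$ per product, plus $\tilde O(k)$ scalar operations (Theorem 3.1).
- If only products are counted, $\tilde O(k^{4/9})$ suffice without any smoothness (Theorem 3.1).
- For mildly ill-posed periodic convolutions with data bounded above and below, the same bounds give the exact iterate to relative error $\varepsilon$, with constants depending on the class of problems (Theorem 4.1).
- For $q=0$ and $\varepsilon=k^{-9}$, a deterministic method that sees $A$ only through products needs $k^{1/3}$ of them in the worst case, up to logarithms (Theorem 4.2).

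For a *linear* symmetric iteration, polynomial approximation reduces $k$ steps to about $\sqrt k$ products [9]. For nonlinear dynamics, Lee, Song and Vempala [10] obtain a polylogarithmic dependence on the accuracy by collocation and Picard iteration. Their time windows are limited by the Lipschitz constant, which here leaves a cost linear in $k$. We know of no earlier sublinear bound for (1) that is uniform in the discretization.

We use the scheme of [10], treating a linear part exactly as in exponential integrators [11]. The main new fact is that $k$ EM steps split into only $\tilde O(k^{1/3})$ windows on which this scheme converges. This holds even though individual pixels may grow or decay exponentially within a window.

The closest techniques are those of Karmarkar, O'Carroll and Sidford [12] for matrix games. They use the multiplicative stability of entropic proximal steps, choose steplengths by a movement condition, and charge products to a Frobenius norm. Each of these ideas has a counterpart below. Their algorithms compute an equilibrium and do not reproduce a prescribed iteration.

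Section 2 presents the method and bounds its number of jumps. Section 3 shows how to compute a jump. Section 4 treats the forward error and the lower bound, and section 5 concludes.

## 2. The algorithm and its analysis

### 2.1. Definitions and basic properties

We write $|x|$ for the 1-norm and $\|x\|$ for the 2-norm. For positive weights $\nu$ we set $\langle u,v\rangle_\nu=\sum_j\nu_ju_jv_j$, with norm $\|\cdot\|_\nu$. In sections 2 and 3, $X\lesssim Y$ means $X\le(\Lambda\log(ek))^CY$ with $C$ absolute.

Delete the rows with $b_i=0$ and divide all images by $S$. Put $p=b/S$, $a=SA/bg$ and $a^*y=a^T(py)$, and define

$$\mu(x)=1+ax,\quad \gamma(x)=a^*\frac1{\mu(x)},\quad Tx=x\gamma(x),\quad f(x)=|x|-\sum_ip_i\log\mu_i(x).$$

Then (1) becomes $x_{t+1}=Tx_t$, and $f$ is the normalized negative log-likelihood. For $x\ge0$ with $|x|\le2$, assumption (2) gives

$$1\le\mu(x)\le3\Lambda,\qquad \frac1{3\Lambda^2}\le\gamma(x)\le\Lambda,\qquad |Tx|=1-\sum_i\frac{p_i}{\mu_i(x)}\le1.\tag{4}$$

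Let $\Omega=\{x>0:|x|\le2\}$ and $h(x)=f(x)-f(Tx)$. Let $x_*$ minimize $f$ over $x\ge0$, with corresponding values $f_*,\mu_*,\gamma_*$. The optimality conditions give $Tx_*=x_*$. Finally, set

$$KL(x,x')=\sum_j\Big(x_j\log\frac{x_j}{x'_j}-x_j+x'_j\Big),\qquad \operatorname{dist}(x,x')=\|\log x-\log x'\|_\infty .$$

Directly from the definitions, $\operatorname{dist}(Tx,Tx')\le2\operatorname{dist}(x,x')$. Moreover, if $|x|\le1$ and $\operatorname{dist}(x,x')\le\xi\le1/2$, then

$$x'\in\Omega,\qquad|f(x')-f(x)|\le3\xi,\qquad|KL(x_*,x')-KL(x_*,x)|\le3\xi.\tag{5}$$

The first two inequalities below are classical for $bg=0$ [7, 13]. For EM with background see [14].

**Lemma 2.1** *Let $x\in\Omega$. Then*

(a) $h(x)\ge\|\sqrt{Tx}-\sqrt x\|^2$;

(b) $KL(x_*,x)-KL(x_*,Tx)\ge f(x)-f_*$;

(c) $\|\mu(x)-\mu_*\|_p^2\le18\Lambda^2(f(x)-f_*)$.

(d) *If $\xi\le1/(9k^2)$, every $\xi$-orbit of at most $k$ steps satisfies*
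$$\sum_t(f(x_t)-f_*)\le3L,\qquad f(x_t)-f_*\le\frac{3L}{t+1},\qquad \big|\max_tx_t\big|=\tilde O(1).$$

*Proof.* (a) Jensen's inequality gives $\log(\mu_i(Tx)/\mu_i)\ge\sum_j(a_{ij}x_j/\mu_i)\log\gamma_j$. Summing with weights $p_i$ yields $h(x)\ge KL(Tx,x)$, which dominates the squared Hellinger distance.

(b) If $x_{*j}>0$, the weights $p_ia_{ij}/\mu_{*i}$ sum to one over $i$. Jensen's inequality and $\log s\le s-1$ give

$$\sum_jx_{*j}\log\gamma_j\ge\sum_ip_i\Big(1-\frac1{\mu_{*i}}\Big)\log\frac{\mu_{*i}}{\mu_i}\ge\sum_ip_i\log\frac{\mu_{*i}}{\mu_i}+|Tx|-|x_*|.$$

Add $|x|-|Tx|$ to both sides.

(c) This follows from the optimality of $x_*$ and the strong convexity of $-\log$ on $[1,3\Lambda]$.

(d) We have $KL(x_*,x_0)\le2L$. By (b) and (5), the sum is at most $2L+3k\xi$. By (a) and (5), the increases of $f$ along the orbit total at most $3k\xi$. These two facts give the first two bounds.

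On a block $n\le t+1<2n$ it follows that $\sum h(x_t)\le4L/n$. Since $|Tx-x|\le3\sqrt{h(x)}$ by (a), the block contributes at most $6\sqrt L+2n\xi$ to $\sum_t|x_{t+1}-x_t|$. Summing over dyadic $n$ proves the last bound. □

### 2.2. The EM iteration over a long window

Fix $x\in\Omega$ and an integer $1\le H\le k$, and write $\mu=\mu(x)$, $\gamma=\gamma(x)$. We compare $T^tx$ with the prediction $x\gamma^t$ obtained by freezing the multiplier. Set

$$\bar x=x\max(1,\gamma^H),\quad\theta_t=\frac{x\gamma^t}{\bar x},\quad\lambda=1-\min(\gamma,\gamma^{-1}),\quad\chi=1-(1-\lambda)^H,$$

$$\Psi(x,H)=H\sum_j\bar x_j\chi_j^2 .$$

Then $0\le1-\theta_t\le\chi$ for $0\le t\le H$, and $\frac12\min(1,H\lambda)\le\chi\le H\lambda$. The function $\Psi$ is nondecreasing in $H$. Passing from $H$ to $H+1$ multiplies $\bar x$ by at most $\Lambda$ and $\chi$ by at most 2. Together with Lemma 2.1(a), this gives

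$$\Psi(x,H+1)\le8\Lambda\Psi(x,H),\qquad\Psi(x,1)=\sum_j\frac{(Tx-x)_j^2}{\max(x,Tx)_j}\le4h(x).\tag{6}$$

In the rest of this subsection we assume $\Psi(x,H)\le\delta^2$, where $0<\delta\le1/(3\Lambda)$. Separating the pixels with $\chi_j\ge1/2$, we obtain

$$\bar x\le2x+x'\quad\text{with }x'\ge0,\ |x'|\le4\delta^2/H.\tag{7}$$

In particular $|\bar x|\le5$. Define

$$\nu=\bar x\gamma,\qquad Py=\frac{a^*(y/\mu)}\gamma,\qquad Rz=\frac{a(\bar xz)}\mu,\qquad M=PR.$$

One checks that $\langle Rz,y\rangle_p=\langle z,Py\rangle_\nu$ and $P1=1$. Also $a(\bar x-x)\le\Lambda|\bar x\chi|\le\sqrt5\Lambda\delta\le1$, so $R1\le1$. Hence $M$ and $RP$ are self-adjoint for $\nu$ and $p$ respectively, with spectra in $[0,1]$. From (2) and (4),

$$0\le P_{ji}\le3\Lambda^3p_i,\qquad\|Rz\|_\infty\lesssim\|z\|_\nu\lesssim\|z\|_\infty,\qquad\|\chi\|_\nu\lesssim\delta/\sqrt H.\tag{8}$$

We need norms that measure regularity in time while allowing fast transients at both ends of the window. Let $\Delta$ be the forward difference on sequences indexed by $0,\dots,H-1$, and let $\omega(t,n)=\min(t+1,H-t-n)$. Fix an integer $d\ge1$ and an *order* $m\in\{0,d\}$. For a vector norm $\|\cdot\|_\bullet$ and $\beta\ge0$, put

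$$[z]_{\bullet,\beta}=\sum_{n=0}^m\frac1{(16d)^nn!}\max_{0\le t<H-n}\omega(t,n)^{n+\beta}\|\Delta^nz_t\|_\bullet ,$$

where an empty maximum is zero. The Leibniz rule $\Delta^n(zz')_t=\sum_l\binom nl\Delta^lz_t\,\Delta^{n-l}z'_{t+l}$ shows that

$$[zz']_{\bullet,\beta+\beta'}\le[z]_{\bullet,\beta}\,[z']_{\infty,\beta'}\qquad(\bullet=p,\nu,\infty).$$

The analogous inequality holds for every bounded bilinear map.

Let $(\mathcal Su)_t=\sum_{l<t}u_l$. Since $\sum_t1/\omega(t,0)\le2\log(eH)$, both $[\mathcal Su]_{\bullet,0}$ and $\|(\mathcal Su)_H\|_\bullet$ are at most $3\log(eH)[u]_{\bullet,1}$.

**Lemma 2.2** *If $z_0=0$ and $z_{t+1}=(I-M)z_t+F_t$, then*
$$[M^\beta z]_{\nu,\beta}\le9\log(eH)[F]_{\nu,1}\qquad(0\le\beta\le1).$$

*Proof.* Let $Z_n$ and $\Phi_n$ be the maxima in the $n$th terms of $[M^\beta z]_{\nu,\beta}$ and $[F]_{\nu,1}$. The spectral theorem gives $\|M^\beta(I-M)^l\|_\nu\le(l+1)^{-\beta}$. For $l<t$ we have $\omega(t,0)\le\omega(l,0)+t-l$, and hence

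$$\frac{\omega(t,0)^\beta}{(t-l)^\beta\,\omega(l,0)}\le\frac1{\omega(l,0)}+\frac1{t-l}.$$

Summing over $l$ gives $Z_0\le3\log(eH)\Phi_0$.

Now let $1\le n\le d$, $\omega=\omega(t,n)$ and $\tau=t-\lfloor\omega/(2d)\rfloor\ge0$. The recursion yields

$$\Delta^nz_t=(I-M)^{t-\tau}\big(\Delta^{n-1}F_\tau-M\Delta^{n-1}z_\tau\big)+\sum_{l=\tau}^{t-1}(I-M)^{t-1-l}\Delta^nF_l .$$

Every weight attached to a difference on the right is at least $\omega(1-\frac1{2d})$, and $(1-\frac1{2d})^{-d-1}\le4$. Also $t-\tau+1\ge\omega/(2d)$ and $\sum_{1\le l\le\omega}l^{-\beta}\le\omega^{1-\beta}\log(eH)$. Applying $M^\beta$, we obtain

$$Z_n\le8d(\Phi_{n-1}+Z_{n-1})+4\log(eH)\Phi_n .$$

Divide by $(16d)^nn!$ and sum over $n$. The terms $Z_{n-1}$ contribute at most half of the left side, and the claim follows. □

We now write the EM recursion as a fixed point equation. The unknown is a pair of sequences $W=(F,g)$, with norm

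$$\|W\|_{(m)}=\sqrt H\,\big([F]_{\nu,1}+[g]_{\infty,1}\big).$$

With $z$ as in Lemma 2.2, define the following linear functions of $W$:

$$y=Rz,\qquad u=g-Py,\qquad v=\mathcal Su.\tag{9}$$

Then set $\mathcal G(W)=(F',g')$, where

$$g'=\log P\frac1{1+y}+Py,\qquad F'=\theta e^v(\gamma e^u-1)-u+g'.\tag{10}$$

**Lemma 2.3** *There is $\kappa=(\Lambda\log(ek))^C$, with $C\ge1$ absolute, such that for $m\in\{0,d\}$ the map $\mathcal G$ is holomorphic on the complex ball $\|W\|_{(m)}<1/\kappa$ and satisfies there*
$$\|\mathcal G(W)\|_{(m)}\le\kappa\big(\delta+\|W\|_{(m)}^2\big).$$
*Moreover, $\max_{t\le H}\|v_t\|_\infty\le\kappa\|W\|_{(0)}$ for every $W$.*

*Proof.* Put $w=\|W\|_{(m)}$. We have $\|y_t\|_p=\|M^{1/2}z_t\|_\nu$ and $Py=Mz$. Lemma 2.2 with $\beta=0,\frac12,1$, together with (8), gives

$$[y]_{\infty,0}+[y]_{p,1/2}+[u]_{\nu,1}\lesssim w/\sqrt H.$$

Since $\omega\le H$, we also have $[u]_{\infty,1}\lesssim[g]_{\infty,1}+\sqrt H[y]_{p,1/2}\lesssim w$. This implies $[v]_{\infty,0}\lesssim w$ and the last assertion. For $w<1/\kappa$, all the power series below therefore converge in the Banach algebra norm $[\cdot]_{\infty,0}$.

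Put $\phi=-P(y/(1+y))$. Then

$$g'=P\frac{y^2}{1+y}+\big(\log(1+\phi)-\phi\big).$$

By (8), $\|P(y'y'')\|_\infty\lesssim\|y'\|_p\|y''\|_p$ for any vectors $y',y''$, and $[\phi]_{\infty,1/2}\lesssim[y]_{p,1/2}$. Consequently $[g']_{\infty,1}\lesssim w^2/H$.

Next let $\omega=\omega(t,n)$ and $l\in\{n,n+1\}$, $l\ge1$. Whether $\gamma_j\le1$ or $\gamma_j>1$, we have componentwise

$$|\Delta^l\theta_t|\le\lambda^l(1-\lambda)^{\omega-1}\le\min(1,H\lambda)\frac{l!}{\omega^l}\le2\chi\frac{l!}{\omega^l}.$$

The middle inequality follows from $\binom{i+\omega-1}{i}\lambda^i(1-\lambda)^{\omega-1}\le1$, used with $i=l$ and $i=l-1$. Since $(\gamma-1)\theta=\Delta\theta$, we obtain

$$[\theta]_{\infty,0}\le2,\qquad[\theta-1]_{\nu,0}+[(\gamma-1)\theta]_{\nu,1}\lesssim\delta/\sqrt H .$$

Finally,

$$F'=(\gamma-1)\theta e^{v+u}+(\theta-1)u+\theta(e^v-1)u+\theta e^v(e^u-1-u)+g'.$$

In the norm $\sqrt H[\cdot]_{\nu,1}$, these five terms are $\lesssim\delta$, $\delta w$, $w^2$, $w^2$ and $w^2$, respectively. □

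From now on we fix the parameters

$$d=\lceil C_0L\rceil,\quad\rho=\frac1{100d\kappa},\quad\delta=\rho^2,\quad\eta=\frac{\delta^2}{2560\Lambda},\quad\xi=\min\Big(\varepsilon,\frac\eta{9k^3}\Big).\tag{11}$$

The absolute constant $C_0$ is chosen so that $36\kappa d\,2^{-d}\le\xi$. This is possible because $\kappa/\xi$ is bounded by a polynomial in $d,\Lambda,k$ and $1/\varepsilon$.

**Lemma 2.4** *Let $\Psi(x,H)\le\delta^2$. On the ball $\|W\|_{(m)}\le\rho$, the map $\mathcal G$ is bounded by $\rho/(20d)$ and has Lipschitz constant at most $1/(20d)$. It has a fixed point $W_*$ with $\|W_*\|_{(d)}\le\rho/(20d)$, and the corresponding $v$ satisfies*
$$T^tx=x\gamma^te^{v_t},\qquad\|v_t\|_\infty\le\log2\qquad(0\le t\le H).$$

*Proof.* On the ball of radius $2\rho$, Lemma 2.3 bounds $\mathcal G$ by $5\kappa\rho^2=\rho/(20d)$. Cauchy's estimate gives the Lipschitz constant. The contraction principle with $m=d$ gives a real fixed point.

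At the fixed point, (9) and (10) yield

$$\Delta z=F-Mz=\theta e^v(\gamma e^u-1)=\Delta(\theta e^v).$$

Thus $z_t=\theta_te^{v_t}-\theta_0$. For $X_t=x\gamma^te^{v_t}$ it follows that $1+y_t=\mu(X_t)/\mu$. Hence $e^{u_t}=P(1/(1+y_t))=\gamma(X_t)/\gamma$, which means $X_{t+1}=TX_t$. Finally, $\|v_t\|_\infty\le\kappa\rho\le\log 2$. □

### 2.3. The FFEM method

When $\Psi(x,H)\le\delta^2$, section 3 computes, for any requested $l\le H$, a vector $\hat x_l$ with

$$\operatorname{dist}(\hat x_l,T^lx)\le\xi,\qquad\hat x_0=x.\tag{12}$$

The method uses these vectors as follows.

---

**Algorithm FFEM** (Fast-Forward EM)

Set $x=x_0$ and $t=0$. WHILE $t<k$, perform the following stage.

STEP 1. If $\Psi(x,1)>\delta^2$, replace $(x,t)$ by $(Tx,t+1)$ and end the stage (*plain step*).

STEP 2. Set $\bar H=\min\{k-t,\lceil(t+1)^{2/3}\rceil\}$. Find by bisection the largest $H\le\bar H$ with $\Psi(x,H)\le\delta^2$.

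STEP 3. If $H=\bar H$ or $f(x)-f(\hat x_H)\ge\eta/H^2$, set $\tau=H$ (*full jump*).

STEP 4. Otherwise find $0\le\tau<H$ with $f(\hat x_\tau)-f(\hat x_{\tau+1})\le\eta/H^3$ (*short jump*).

STEP 5. Replace $(x,t)$ by $(\hat x_\tau,t+\tau)$.

---

In step 4, one repeatedly halves $[0,H]$ and keeps the part with the smaller average decrease of $f(\hat x_l)$. This requests $O(\log(ek))$ vectors. Concatenating the pieces $x,Tx,\dots,T^{\tau-1}x,\hat x_\tau$ shows that the points visited by FFEM lie on a $\xi$-orbit.

### 2.4. A complexity analysis for FFEM

A window can be short for two reasons. Either the objective is about to decrease substantially, or the starting point carries a fast transient. The next lemma separates these cases, and step 4 removes the second.

**Lemma 2.5** *If $\Psi(x,H)\le\delta^2$, then*
$$\Psi(x,H)\le16H^3h(x)+24H^2\big(f(x)-f(T^Hx)\big).$$

*Proof.* Pixels with $\gamma_j^H\le4$ satisfy $\bar x_j\chi_j^2\le4H^2x_j\lambda_j^2$. By (6), they contribute at most $4H^3\Psi(x,1)\le16H^3h(x)$.

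For the other pixels, $x_j\le\bar x_j/4$, while $(T^Hx)_j\ge\bar x_j/2$ by Lemma 2.4. Hence $\bar x_j\le24(\sqrt{T^Hx}-\sqrt x)_j^2$. By Lemma 2.1(a) and the Cauchy–Schwarz inequality,

$$\|\sqrt{T^Hx}-\sqrt x\|^2\le H\big(f(x)-f(T^Hx)\big).\qquad\square$$

**Theorem 2.1** *Under (2), FFEM terminates after $\tilde O(k^{1/3})$ stages and returns the $k$th term of an $\varepsilon$-orbit.*

*Proof.* Consider a short jump from $x$. Since $H<\bar H$, (6) gives $\Psi(x,H)>\delta^2/(8\Lambda)=320\eta$. By step 3 and (5), $f(x)-f(T^Hx)\le2\eta/H^2$. Lemma 2.5 then implies

$$h(x)\ge17\eta/H^3.$$

At the landing point, step 4, (5) and (12) give

$$h(\hat x_\tau)\le\eta/H^3+9\xi\le2\eta/H^3.$$

If the next stage is also a short jump, with window $H'$, then $17/H'^3\le2/H^3$, so $H'>2H$. There are thus at most $1+\log_2k$ consecutive short jumps.

It remains to count the other stages. Consider those starting in a block $n\le t+1<2n$. At most $n^{1/3}+2$ of them are jumps with $H=\bar H$. Every other full jump has $H\le3n^{2/3}$ and decreases $f$ by at least $\eta/(9n^{4/3})$. By (6), so does every plain step.

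By Lemma 2.1(d) and (5), these decreases total at most $3L/n+3k\xi\le4L/n$. Their number is therefore at most $36Ln^{1/3}/\eta$. Summing over dyadic $n\le k$ completes the proof. □

## 3. The FFEM method for image deblurring

We now implement (12). Throughout this section $\Psi(x,H)\le\delta^2$ and $H\le2k^{2/3}$.

### 3.1. Compute the jump

Partition $\{0,\dots,H-1\}$ into $O(d\log(eH))$ intervals $I$, graded geometrically towards both ends. We require each interval to be a singleton or to satisfy $|I|\le\omega_I/(32d)$, where $\omega_I=\min_{t\in I}\omega(t,0)$.

If $|I|\le d$, all points of $I$ are *nodes*. Otherwise choose $d$ nodes in $I$ whose Lagrange polynomials are bounded by 2 on $I$. To find them, start with any $d$ points, and move a node to any point where its polynomial exceeds 2 in modulus. Each move more than doubles the modulus of the Vandermonde determinant, an integer bounded by $H^{d^2}$. The search therefore costs $\tilde O(H)$ scalar operations.

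Let $\Pi$ denote piecewise polynomial interpolation at these $\tilde O(1)$ nodes.

**Lemma 3.1** *Let $W^0=0$ and $W^{i+1}=\mathcal G(\Pi W^i)+E^i$, where $\|E^i\|_{(0)}\le2^{-d}\rho/(20d)$. If $\hat v$ is associated with $\Pi W^d$ by (9), then*
$$\operatorname{dist}(x\gamma^le^{\hat v_l},T^lx)\le\xi/2\qquad(0\le l\le H).$$

*Proof.* On an interval with $|I|>d$, Newton's forward formula approximates a sequence $F$ by a polynomial of degree less than $d$. The error is at most

$$\frac{|I|^d}{d!}\max\|\Delta^dF\|_\bullet\le\frac{2^{-d}}{\omega_I}[F]_{\bullet,1},$$

where the differences are taken within $I$ and the last norm has order $d$. The Lebesgue constant is at most $2d$, and $\omega(t,0)\le2\omega_I$ on $I$. Hence

$$\|\Pi W\|_{(0)}\le4d\|W\|_{(0)},\qquad\|W-\Pi W\|_{(0)}\le6d\,2^{-d}\|W\|_{(d)}.$$

By induction and Lemma 2.4, $\|W^i\|_{(0)}\le\rho/(10d)$, so $\Pi W^i$ stays in the ball of radius $\rho$. Moreover,

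$$\|W^{i+1}-W_*\|_{(0)}\le\tfrac15\|W^i-W_*\|_{(0)}+2^{-d}.$$

It follows that $\|W^d-W_*\|_{(0)}\le3\cdot2^{-d}$ and $\|\Pi W^d-W_*\|_{(0)}\le18d\,2^{-d}$. The last assertion of Lemma 2.3 and the choice of $d$ finish the proof. □

Only the values of $W^i$ at the nodes are needed. For the input $(F,g)=\Pi W^i$ we use

$$y_t=\sum_{l<t}(I-RP)^{t-1-l}RF_l,\qquad u=g-Py,\qquad v=\mathcal Sg-P\mathcal Sy.$$

Each of $y_t$ and $(\mathcal Sy)_t$ is a sum of $\tilde O(1)$ vectors of the form

$$\varphi(I-RP)\,c.\tag{13}$$

Here $c$ is the value of $RF$ at a node, so $\|c\|_p\lesssim1$. The polynomial $\varphi$ is known, has degree less than $H$, and has coefficients bounded by $2H$.

It suffices to compute (13) with error $e^{-O(L)}$ in $\|\cdot\|_p$. Indeed, the exact $y_t$ has entries in $[-\frac12,\frac12]$, and we clip the computed one to this interval. By (8), the errors in $u,v,g',F'$ are then controlled in the maximum norm. This gives both the required bound on $E^i$ and an error of at most $\xi/2$ in evaluating $\hat v_l$.

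### 3.2. Apply the matrix polynomials

Let $B=a\operatorname{diag}(\bar x/\gamma)a^*$, which is self-adjoint and positive semidefinite for $\langle\cdot,\cdot\rangle_p$. Then $\operatorname{tr}B\lesssim1$ and $RP=\operatorname{diag}(\mu)^{-1}B\operatorname{diag}(\mu)^{-1}$.

**Lemma 3.2** *A vector (13) can be computed to accuracy $e^{-O(L)}$ by solving, to accuracy $e^{-O(L)}$, $\tilde O(1)$ linear systems with matrices*
$$G=B+\sigma\operatorname{diag}(\mu^2),\qquad1/H\le\sigma\le3.\tag{14}$$
*The additional work is $\tilde O(N+H)$.*

*Proof.* Put $Z=\frac H{H+1}(I-RP)$ and write $\varphi(I-RP)=\psi(Z)$. The norm of $\psi$ in the Hardy space $\mathcal H^2$ of the unit disc is at most $6H^{3/2}$.

Let $\alpha_1,\dots,\alpha_n$ list the points $1-2^{-i}$, $0\le i\le\lceil\log_2(H+1)\rceil$, each repeated $n_0$ times. Put

$$\mathcal B_l(\zeta)=\prod_{i\le l}\frac{\zeta-\alpha_i}{1-\alpha_i\zeta},\qquad\phi_l(\zeta)=\frac{\sqrt{1-\alpha_l^2}}{1-\alpha_l\zeta}\,\mathcal B_{l-1}(\zeta).$$

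The $\phi_l$ are the Takenaka–Malmquist orthonormal basis of the orthogonal complement of $\mathcal B_n\mathcal H^2$ [15]. Hence

$$\psi=\sum_l\langle\psi,\phi_l\rangle\phi_l+\mathcal B_n\psi_1,\qquad\|\psi_1\|_{\mathcal H^2}\le\|\psi\|_{\mathcal H^2}.$$

Every $\zeta\in[0,\frac H{H+1}]$ lies between some $\alpha=1-2^{-i}$ and the next such point, so that $0\le(\zeta-\alpha)/(1-\alpha\zeta)\le\frac12$. On the spectrum of $Z$, the remainder is thus at most $2^{-n_0}\sqrt{H+1}\,\|\psi\|_{\mathcal H^2}$. It suffices to take $n_0=O(L)$.

The coefficients involve only the first $H$ Taylor coefficients of the $\phi_l$, which follow from recurrences. The vectors $\phi_l(Z)c$ are obtained successively by solving systems with $I-\alpha_lZ$. For $\alpha_l\ne0$ this matrix is a multiple of $RP+\sigma I$ with $\sigma=\frac{H+1}{\alpha_lH}-1$, and diagonal scaling gives (14). The factors of $\mathcal B_n(Z)$ are contractions, so the solution errors accumulate additively. □

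### 3.3. Solve the linear systems

All inner products in this subsection are $\langle\cdot,\cdot\rangle_p$. Note that $G\succeq\sigma I$ and $\|G\|_p\lesssim1$.

**Lemma 3.3** *Under (3), the conjugate gradient method solves a system with matrix (14) to accuracy $e^{-O(L)}$ in $\tilde O(H^{1/(q+3)})$ iterations.*

*Proof.* By (3), the operator $a\operatorname{diag}(\bar x/\gamma)^{1/2}$ is within Hilbert–Schmidt distance $\lesssim j^{-q/2}$ of an operator of rank at most $j$. Thus the eigenvalues of $B$ after the $j$th have sum $\lesssim j^{-q}$, and the $2j$th is $\lesssim j^{-q-1}$.

As in [16], take a residual polynomial that vanishes at the $2j$ largest eigenvalues of $G$, and multiply it by a Chebyshev polynomial for the rest of the spectrum. This bounds the number of iterations by $2j+\tilde O(1+\sqrt{Hj^{-q-1}})$. Choose $j=\lceil H^{1/(q+3)}\rceil$. □

One can save products by recycling Krylov spaces [17]. The *recycling solver* keeps one subspace $V$ throughout FFEM, initially $\{0\}$. For each system it computes the Galerkin solution on $V$, adds the normalized residual to $V$, and repeats until the tolerance is met.

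The added vectors $w$ are orthonormal over the whole run. If the vectors $a^*w$ are stored, each iteration costs two products, and a change of $G$ costs none.

**Lemma 3.4** *The recycling solver uses $\tilde O(k^{4/9})$ products in a complete run of FFEM.*

*Proof.* Consider one system, with initial subspace $V_0$, residuals $r_0,r_1,\dots$ and added vectors $w_1,\dots,w_n$. Eliminating the component in $V_0$ shows that the process is the conjugate gradient method for the Schur complement $G'$ of $G$ on $V_0^\perp$. The $w_l$ are its Lanczos vectors. We have $G'\succeq\sigma I$ and $\langle w,G'w\rangle\le\langle w,Gw\rangle$ on $V_0^\perp$.

Let $J$ be the $n\times n$ Lanczos matrix, with diagonal entries $\alpha_l\ge\sigma$ and off-diagonal entries $\beta_l$. The usual residual formula gives

$$\|r_n\|_p\le\|G\|_p\,|(J^{-1})_{n1}|\,\|r_0\|_p .$$

We bound this entry by the Combes–Thomas argument [18]. Put $\bar\alpha_l=(\alpha_l+\alpha_{l+1})/2\ge|\beta_l|$. Let $D=\operatorname{diag}(e^{\psi_l})$, where $\psi_1=0$ and $\psi_{l+1}-\psi_l=\frac12\sqrt{\sigma/\bar\alpha_l}$.

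The symmetric part of $DJD^{-1}$ differs from $J$ only on the two off-diagonals, by entries of size $|\beta_l|(\cosh(\psi_{l+1}-\psi_l)-1)\le\sigma/4$. It is therefore at least $\frac\sigma2I$. This and Jensen's inequality give

$$|(J^{-1})_{n1}|\le\frac2\sigma e^{-\psi_n},\qquad\psi_n\ge\frac12\Big(\frac{\sigma(n-1)^3}{\sum_l\alpha_l}\Big)^{1/2}.$$

Also, $\|r_0\|_p$ is at most $\sqrt{\|G\|_p/\sigma}$ times the norm of the right-hand side. As long as the tolerance is not met, we thus have $(n-1)^3=\tilde O(\sum_l\alpha_l/\sigma)$.

Let $B_0=6\Lambda^2a\operatorname{diag}(\max_tx_t)a^*$, where $x_t$ is the $\xi$-orbit generated by FFEM. Lemma 2.1(d) gives $\operatorname{tr}B_0=\tilde O(1)$. By (4), (7) and $\sigma\ge1/H$, every matrix (14) satisfies $G\preceq B_0+\tilde O(\sigma)I$.

Let $\pi_i$ be the sum of $\langle w,B_0w\rangle$ over the vectors added for the $i$th system. That system then takes $\tilde O(1+(k^{2/3}\pi_i)^{1/3})$ iterations. By orthonormality, $\sum_i\pi_i\le\operatorname{tr}B_0$. By Theorem 2.1 and Lemmas 3.1 and 3.2 there are $\tilde O(k^{1/3})$ systems. Hölder's inequality bounds the total by

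$$\tilde O\big(k^{1/3}+(k^{1/3})^{2/3}(k^{2/3})^{1/3}\big)=\tilde O(k^{4/9}).\qquad\square$$

We can now state the main result.

**Theorem 3.1** *Assume (2), and let $x^{(0)}>0$, $\sum_jx_j^{(0)}\le S$, $k\ge1$ and $0<\varepsilon\le1/2$. In exact arithmetic, FFEM deterministically computes the $k$th term of an $\varepsilon$-orbit of (1) at either of the following costs.*

(i) *If (3) holds, as it always does for $q=0$: $\tilde O(k^{\vartheta})$ products by $A$ and $A^T$ and $\tilde O(Nk^\vartheta+k)$ other operations, where*
$$\vartheta=\frac13+\frac2{3(q+3)}.$$

(ii) *$\tilde O(k^{4/9})$ products by $A$ and $A^T$ and $\tilde O(Nk^2)$ other operations.*

*Proof.* There are $\tilde O(k^{1/3})$ stages. By Lemmas 3.1 and 3.2, each requires $\tilde O(1)$ systems (14), $\tilde O(1)$ further products and $\tilde O(N+H)$ further operations, with $H\le2k^{2/3}$. Lemma 3.3 gives (i), since a conjugate gradient iteration needs two products and $O(N)$ other operations. Lemma 3.4 gives (ii), where the Galerkin systems of dimension $\tilde O(k^{4/9})$ are formed and solved directly. □

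When products are computed by the FFT, the total work in (i) is $\tilde O(Nk^\vartheta+k)$, against $O(kN\log N)$ for (1).

## 4. Forward error and a lower bound

### 4.1. Comparison with the exact EM iterate

In this subsection $x_t$ is the exact orbit. Let $\Gamma\ge1$ bound the $\infty$-norms of all products of consecutive Jacobians of the map $u\mapsto\log T(e^u)$ along $x_0,\dots,x_{k-1}$.

**Lemma 4.1** *If $\varepsilon\le1/(2k^2\Gamma^2)$, every $\varepsilon$-orbit $\tilde x_t$ satisfies $\operatorname{dist}(\tilde x_t,x_t)\le2k\Gamma\varepsilon$ for $t\le k$.*

*Proof.* The function $\log\mu_i(e^u)$ is a log-sum-exp function of $u$, and $\log\gamma_j$ is a log-sum-exp function of $-\log\mu$. The second derivative of $\log\gamma_j$ in a direction $z$ is therefore a variance minus an average of variances. It is at most $\|z\|_\infty^2$ in modulus.

Thus $z_t=\log(\tilde x_t/x_t)$ obeys the linearized recursion with a forcing term of size at most $\varepsilon+\|z_t\|_\infty^2/2$. If the claim holds up to time $t$, the forcing is at most $2\varepsilon$ up to that time. The claim at time $t+1$ follows. □

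For any problem, then, the price of forward accuracy is to replace $L$ by $O(L+\log\Gamma)$. The trivial bound on $\Gamma$ is exponential in $k$. For mildly ill-posed deconvolution there is a much better one.

**Theorem 4.1** *In addition to the assumptions of Theorem 3.1, let $A$ be a periodic convolution on an $n\times n$ grid. Suppose that, for some $s>1$, its eigenvalues and the data satisfy*
$$\Lambda^{-1}\le(1+\|\mathbf m\|)^s|\hat A(\mathbf m)|\le\Lambda\quad\big(\mathbf m\in\mathbb Z^2\cap(-\tfrac n2,\tfrac n2]^2\big),\qquad\Lambda^{-1}\le b_i/bg\le\Lambda .$$
*Then FFEM, run with a smaller tolerance, returns $\hat x$ with*
$$|\hat x_j-x^{(k)}_j|\le\varepsilon\,x_j^{(k)}\quad\text{for all }j.$$
*The costs are those of Theorem 3.1, with hidden factor $C(\Lambda,s)L^C$.*

*Proof.* Constants in this proof depend only on $\Lambda$ and $s$. By Lemma 4.1, it suffices to show $\log\Gamma=O(L)$ and to use the tolerance $\varepsilon/(4k^2\Gamma^2)$.

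For $s>1$, the Sobolev space $H^s$ of the two-dimensional torus is an algebra, and composition with a smooth function preserves bounded sets of real functions [19]. Both facts pass to grid functions, uniformly in $n$. Indeed, trigonometric interpolation preserves the $H^s$ norm, and sampling is bounded on $H^s$ by the aliasing formula and the Cauchy–Schwarz inequality.

By hypothesis, $a^*y=A^T(by)/bg$ is an isomorphism from $\ell^2(p)$ onto the discrete $H^s$, with uniform bounds. Let $\mu_t,\gamma_t,P_t$ correspond to $x_t$, let $P_*$ correspond to $x_*$, and put $e_t=\|\mu_t-\mu_*\|_p=O(1)$. In $H^s$, the functions $\gamma_t$ and $1/\gamma_t$ are bounded and $\gamma_*/\gamma_t-1=O(e_t)$. Since

$$P_ty=\frac{\gamma_*}{\gamma_t}\,P_*\Big(\frac{\mu_*}{\mu_t}\,y\Big),$$

for every $y$ there is $\tilde y$ with

$$P_ty=P_*\tilde y,\qquad\|\tilde y-y\|_p\le Ce_t\|y\|_\infty.\tag{15}$$

From (2) and (4) we also have $\|(P_t-P_*)r\|_\infty\le Ce_t\|r\|_p$.

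The linearized recursion is $z_{t+1}=z_t-P_ty_t$, where $y_t=a(x_tz_t)/\mu_t$. Start it at time $l$ with $\|z_l\|_\infty=1$, and put $Q_t=\|z_t\|_{x_{t+1}}^2$. Jensen's inequality gives $\|y_t\|_p^2\le Q_t$, and (2) and (4) give $\|y_t\|_\infty\le C\sqrt{Q_t}$.

Let $r_t=\sum_{l\le i<t}\tilde y_i$, with $\tilde y_i$ from (15). Then $z_t=z_l-P_*r_t$, so $\sqrt{Q_t}\le C(1+\|r_t\|_p)$. Furthermore,

$$\langle r_t,y_t\rangle_p=\langle P_tr_t,z_t\rangle_{x_{t+1}}=-Q_t+\big\langle z_l+(P_t-P_*)r_t,\,z_t\big\rangle_{x_{t+1}}.$$

Expanding $\|r_t+\tilde y_t\|_p^2$ and using these estimates, we obtain

$$\|r_{t+1}\|_p^2-\|r_t\|_p^2\le-Q_t+C\big(1+e_t\|r_t\|_p\big)\sqrt{Q_t}\le C'\big(1+e_t^2\|r_t\|_p^2\big).$$

Lemma 2.1(c) and (d) give $\sum_te_t^2=O(L)$. Gronwall's inequality yields $\|r_t\|_p^2\le ke^{O(L)}$, and hence $\|z_t\|_\infty\le e^{O(L)}$. □

### 4.2. Comparison with other methods

The next proof uses the resisting oracle of Nemirovsky [20]. The hidden vectors are drawn at random to keep the matrix entries small; see [21] for related constructions for matrix games.

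**Theorem 4.2** *There is $c>0$ such that, for every sufficiently large $k$, the following holds for some $N\le k$. Consider a deterministic algorithm that accesses $A$ only through products by $A$ and $A^T$. Suppose that it returns the $k$th term of a $k^{-9}$-orbit on all problems of size $N$ with $\Lambda=4$ and a constant starting image. Then it uses at least $ck^{1/3}(\log k)^{-4/3}$ products on one of them, for which $L=O(\log k)$.*

*Proof.* We use the original variables of (1). Let $n=\lceil ck^{1/3}(\log k)^{-4/3}\rceil$, $N=8n$ and $\zeta=k^{-5}$. Fix $w_0\perp\mathbf 1$ with entries $\pm N^{-1/2}$. Take $bg=1$, $b=2\cdot\mathbf 1+\zeta w_0$, $x^{(0)}=\mathbf 1$ and

$$A=\frac{\mathbf 1\mathbf 1^T}N+\sigma\sum_{l=1}^n(w_{l-1}-w_l)v_l^T,\qquad\sigma=\frac1{C_1\sqrt n\,(\log N)^{3/2}}.$$

Suppose that the algorithm always uses fewer than $n$ products. On receiving its $l$th query, draw $v_l$ and then $w_l$. Each is uniform among the unit vectors orthogonal to $\mathbf 1$, to all queries so far and to all vectors already chosen. Draw the remaining vectors in the same way after the last query. The answer to query $l$ involves only vectors of index at most $l$. In particular, replacing $v_n$ by $-v_n$ changes no answer.

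Each vector is drawn from a subspace of dimension at least $N/2$. With probability $1-O(N^{-5})$, all their entries are $O(\sqrt{\log N/N})$. Each entry of the sum defining $A$ is a sum of $2n$ conditionally symmetric terms. Truncation and Azuma's inequality bound all these entries by $O(\sqrt n(\log N)^{3/2}/N)$ with high probability.

For large $C_1$ there is thus an outcome with $0\le A_{ij}\le2/N$ for both signs of $v_n$. Both matrices are doubly stochastic and satisfy (2) with $\Lambda=4$.

For either matrix, the logarithm $u_t$ of a $k^{-9}$-orbit satisfies, componentwise,

$$u_{t+1}=u_t+\tfrac12A^T(\zeta w_0-Au_t)+O\big(\zeta^2+\|u_t\|_\infty^2+k^{-9}\big).$$

Let $\bar u_t$ solve this recursion without the remainder. Since $\|I-\frac12A^TA\|\le1$, we have $\|\bar u_t\|\le k\zeta$ and, by induction,

$$\|u_t-\bar u_t\|=O\big(k\sqrt N(k^2\zeta^2+k^{-9})\big)=o(\zeta/n).$$

The sequence $\bar u_t$ lies in the span of the $v_l$. There the singular values of $A$ are $2\sigma\sin\frac{\pi l}{2(n+1)}\ge\frac{2\sigma}{n+1}$, $1\le l\le n$. The limit is the least squares solution

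$$\bar u_\infty=\frac\zeta\sigma\sum_{l=1}^n\frac{n+1-l}{n+1}\,v_l .$$

For small $c$, the relative error after $k$ steps is at most $\exp(-2k\sigma^2/(n+1)^2)\le k^{-2}$. Hence $v_n^T\bar u_k\ge\zeta/n$, and so $v_n^Tu_k>0$. The same argument for the other matrix requires $-v_n^Tu_k>0$. The algorithm returns the same vector in both cases, a contradiction. □

## 5. Conclusions

Under (2), $k$ EM steps can be replaced by $\tilde O(k^{1/3})$ jumps, each reducible to a few linear systems. This reproduces the early-stopped reconstruction, in the backward sense, at a cost sublinear in $k$ and polylogarithmic in the accuracy. For the deconvolution problems of Theorem 4.1, it approximates the exact iterate pixel by pixel.

These are complexity results in exact arithmetic. The hidden factors are large, and we do not claim that FFEM, with the constants (11), is faster than SGP on the images of [1]. Two questions remain open. The first is whether forward accuracy is available at the same cost for severely ill-posed blurs, which Theorem 4.1 does not cover. The second is where the optimal exponent for the number of products lies between $1/3$ and $4/9$.

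## References

[1] Bonettini S, Zanella R and Zanni L 2009 A scaled gradient projection method for constrained image deblurring *Inverse Problems* **25** 015002

[2] Richardson W H 1972 Bayesian-based iterative method of image restoration *J. Opt. Soc. Amer.* **62** 55–59

[3] Lucy L B 1974 An iterative technique for the rectification of observed distributions *Astronom. J.* **79** 745–754

[4] Shepp L A and Vardi Y 1982 Maximum likelihood reconstruction for emission tomography *IEEE Trans. Med. Imaging* **1** 113–122

[5] Biggs D S C and Andrews M 1997 Acceleration of iterative image restoration algorithms *Appl. Opt.* **36** 1766–1775

[6] Bonettini S and Prato M 2015 New convergence results for the scaled gradient projection method *Inverse Problems* **31** 095008

[7] Zhao R 2021 Convergence rate analysis of the multiplicative gradient method for PET-type problems, arXiv:2109.05601

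[8] Nesterov Y 2005 Smooth minimization of non-smooth functions *Math. Programming* **103** 127–152

[9] Sachdeva S and Vishnoi N K 2014 Faster algorithms via approximation theory *Found. Trends Theor. Comput. Sci.* **9** 125–210

[10] Lee Y T, Song Z and Vempala S S 2018 Algorithmic theory of ODEs and sampling from well-conditioned logconcave densities, arXiv:1812.06243

[11] Hochbruck M and Ostermann A 2010 Exponential integrators *Acta Numerica* **19** 209–286

[12] Karmarkar I, O'Carroll L and Sidford A 2025 Solving zero-sum games with fewer matrix-vector products, arXiv:2509.04426; 2026 Solving matrix games with near-optimal matvec complexity, arXiv:2601.02347

[13] Vardi Y, Shepp L A and Kaufman L 1985 A statistical model for positron emission tomography *J. Amer. Statist. Assoc.* **80** 8–37

[14] Salvo K and Defrise M 2019 A convergence proof of MLEM and MLEM-3 with fixed background *IEEE Trans. Med. Imaging* **38** 721–729

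[15] Walsh J L 1935 *Interpolation and Approximation by Rational Functions in the Complex Domain* (American Mathematical Society)

[16] Axelsson O and Lindskog G 1986 On the rate of convergence of the preconditioned conjugate gradient method *Numer. Math.* **48** 499–523

[17] Parks M L, de Sturler E, Mackey G, Johnson D D and Maiti S 2006 Recycling Krylov subspaces for sequences of linear systems *SIAM J. Sci. Comput.* **28** 1651–1674

[18] Combes J M and Thomas L 1973 Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators *Comm. Math. Phys.* **34** 251–270

[19] Taylor M E 1996 *Partial Differential Equations III: Nonlinear Equations* (Springer) chapter 13

[20] Nemirovsky A S 1992 Information-based complexity of linear operator equations *J. Complexity* **8** 153–175

[21] Kornowski G and Shamir O 2025 The oracle complexity of simplex-based matrix games: linear separability and Nash equilibria *Proc. Conference on Learning Theory*
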